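\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}{Lemma}[section]
\newtheorem{Pro}{Proposition}[section]
\newtheorem{Rem}{Remark}[section]
\newtheorem{Def}{Definition}[section]
\newcommand{\ep}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\Sp}{\mathbb S^2}
\newcommand{\n}{\mathbf n}
\newcommand{\db}{\bar\partial}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cR}{\mathcal R}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\allowdisplaybreaks

\title[Sharp regularity criterion for the 2D LLG equation]{A sharp regularity criterion for the controlled 2D Landau-Lifshitz-Gilbert equation}
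\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the Landau-Lifshitz-Gilbert equation $m_t=m\times(\Delta m+u)-m\times(m\times(\Delta m+u))$ with Neumann boundary condition on a smooth bounded planar domain $\Omega$, for compatible initial data in $H^2(\Omega)$ and controls $u\in L^2(0,T;H^1(\Omega))$. Patnaik and Sakthivel showed that a weak solution is regular if $\nabla m\in L^4(0,T;L^4(\Omega))$. We prove that $4$ can be replaced by $3$, and by no smaller exponent. More generally, a weak solution of bounded energy with $m_t\in L^2$ is regular whenever $\nabla m\in L^q(0,T;L^p(\Omega))$ with $p>2$ and $2/p+1/q\le1$. For all other $p,q\in[1,\infty]$, explicit controls produce both blow-up and non-uniqueness in this class. The criterion goes beyond the scaling-invariant range, and it requires no smallness, symmetry or energy inequality. As an application, the control problem with an $L^3$ gradient-tracking cost has a regular optimal pair over any closed convex set of controls that admits a pair of finite cost.
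\end{abstract}
\maketitle

\section{Introduction}

The state of a ferromagnetic film occupying a smooth bounded domain $\Omega\subset\R^2$ is a field $m$ of unit vectors in $\R^3$. Suppose that only the exchange interaction and an applied field $u$ act on the film, and that the damping and gyromagnetic constants equal one. Then $m$ obeys the Landau-Lifshitz-Gilbert (LLG) equation
\begin{equation}\label{LLG}
\begin{cases}
m_t=m\times(\Delta m+u)-m\times(m\times(\Delta m+u))&\text{in }\Omega_T:=\Omega\times(0,T),\\
\frac{\partial m}{\partial\eta}=0&\text{on }\partial\Omega\times(0,T),\\
m(\cdot,0)=m_0&\text{in }\Omega,
\end{cases}
\end{equation}
where $\eta$ is the outer normal. Throughout the paper, the control $u$ lies in $L^2(0,T;H^1(\Omega))$ and
\begin{equation}\label{IC}
m_0\in H^2(\Omega),\qquad \frac{\partial m_0}{\partial\eta}=0\ \text{ on }\partial\Omega,\qquad |m_0|=1.
\end{equation}

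Weak solutions exist for all time \cite{AS,PS}. Optimality conditions, on the other hand, are derived for regular solutions, which may break down in finite time. Patnaik and Sakthivel \cite[Theorem 2.2]{PS} connected the two notions: a weak solution with $\nabla m\in L^4(\Omega_T)$ is regular. They then put this norm into the cost functional, so that finite cost forces regularity. The $L^4$ norm is invariant under parabolic scaling, as is the $L^q_tL^p_x$ norm of $\nabla m$ whenever $2/p+2/q=1$. The Serrin-type results of Huang and Wang \cite{HW} for the harmonic map heat flow lie at this level. So do the recent continuation criteria of Chung and Han \cite{CH} for the uncontrolled LLG equation on $\R^2$, which use the $L^4$ norm of $\nabla m$ or of its high frequencies.

To do better, one has to know how fast energy concentrates. Wei, Zhang and Zhou \cite{WZZ} constructed solutions of the uncontrolled LLG equation on $\R^2$ that concentrate at the scale $(T-t)/|\log(T-t)|^2$; see \cite{DPW} for the heat flow. For almost-holomorphic heat flows, Song and Waldron \cite{SW} bounded the scale by $C(T-t)$, and He, Li and Song \cite{HLS} gained a factor $|\log(T-t)|^{-1/2}$. An extension of \cite{SW} to the almost-holomorphic Landau-Lifshitz flow, due to Li and Song, is reported in \cite{HLS}. Without almost-holomorphicity, continuity of the limit map of the heat flow was obtained by Waldron \cite{W2} for maps $\R^2\to\Sp$, and by Rupflin, Waldron and Woodward \cite{RWW} for isolated bubbles. These results concern classical solutions. A weak solution can also gain energy by creating a bubble \cite{BDH,T1}, and a regularity criterion for weak solutions must exclude this as well.

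\medskip
\noindent{\bf The present paper contributes the following.}
\begin{itemize}
\item We find all pairs $(p,q)$ for which $\nabla m\in L^q(0,T;L^p(\Omega))$ makes every weak solution of \eqref{LLG} regular. They are given by $p>2$ and $2/p+1/q\le1$. In particular, each of $L^3(\Omega_T)$, $L^2(0,T;L^4(\Omega))$ and $L^1(0,T;L^\infty(\Omega))$ suffices.
\item We show that energy which collapses at the end $t_0$ of an interval of regularity, or which emerges from an $H^2$ state at the beginning $t_0$ of such an interval, is concentrated at a scale $O(|t-t_0|\,|\log|t-t_0||)$. This is weaker, by logarithms, than the bounds of \cite{SW,HLS}. However, it allows any number of bubbles of either orientation, boundary points, precession and a control.
\item We deduce that a cubic gradient term in the cost functional already forces regularity and yields an optimal pair, provided that some pair has finite cost.
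\end{itemize}

The proof rests on an estimate at fixed time, which says that the energy of a cluster of bubbles is close to $4\pi\mathbb Z$. Estimates of this kind, and the use of the Hopf differential to separate holomorphic from antiholomorphic energy, are due to Topping \cite{T2} and Waldron \cite{W1}. We need an error that is superlinear in the rescaled tension even when the map is almost constant outside tiny sets. We obtain it from a BMO bound for the logarithms of the two energy densities. From far away, the cluster then acts on $m$ as a dipole source in a complex heat equation, as it does in the constructions of \cite{DPW,WZZ}. A Campanato-type iteration gives the concentration rate up to an arbitrarily small power. The endpoint requires one more fact: to leading order, the dipole cannot amplify the gradient of the surrounding magnetization.

Section \ref{S2} states the results and collects the tools. Section \ref{S3} contains the fixed-time estimates, and Section \ref{S4} the concentration rate. The regularity criterion and the existence of an optimum are proved in Section \ref{S5}. The counterexamples are constructed in Section \ref{S6}.

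\section{Main Results and Function Spaces}\label{S2}

\subsection{Main Results}

\begin{Def}\label{DW}
A weak solution of \eqref{LLG} is a map $m\in L^\infty(0,T;H^1(\Omega))$ with $m_t\in L^2(\Omega_T)$, $|m|=1$ a.e.\ and $m(0)=m_0$, such that for all $\psi\in L^2(0,T;H^1(\Omega))$,
$$\int_{\Omega_T}(m_t+m\times m_t)\cdot\psi=-2\sum_{j=1}^2\int_{\Omega_T}(m\times\partial_jm)\cdot\partial_j\psi+2\int_{\Omega_T}(m\times u)\cdot\psi .$$
It is regular on $[0,b]$ if it belongs to $\mathcal M_b:=L^2(0,b;H^3(\Omega))\cap H^1(0,b;H^1(\Omega))$.
\end{Def}

No energy inequality is imposed, so the weak solutions of \cite{PS} are included. We always use the representative of $m$ that is continuous in $L^2(\Omega)$, and hence weakly continuous in $H^1(\Omega)$. Recall that $\mathcal M_b\subset C([0,b];H^2(\Omega))$.

\begin{Thm}[Regularity Criterion]\label{T1}
Let $u\in L^2(0,T;H^1(\Omega))$, let $m_0$ satisfy \eqref{IC}, and let $p,q\in[1,\infty]$ satisfy
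\begin{equation}\label{PQ}
p>2,\qquad \frac2p+\frac1q\le1 .
\end{equation}
If $m$ is a weak solution with $\nabla m\in L^q(0,T;L^p(\Omega))$, then $m$ is the unique regular solution on $[0,T]$. Moreover, for every $R$ there is a constant $C(\Omega,T,p,q,R)$ such that
\begin{equation}\label{UB}
\|m_0\|_{H^2}+\|u\|_{L^2(0,T;H^1)}+\|\nabla m\|_{L^q(0,T;L^p)}\le R\quad\Longrightarrow\quad\|m\|_{\mathcal M_T}\le C(\Omega,T,p,q,R).
\end{equation}
\end{Thm}

The constant in \eqref{UB} comes from a compactness argument and is not explicit. The range \eqref{PQ} cannot be enlarged.

\begin{Thm}[Sharpness]\label{T2}
For every $\Omega$ and $T$, and for each of the properties below, there are a smooth $m_0$ satisfying \eqref{IC}, a control $u\in L^2(0,T;H^1(\Omega))$ and a weak solution $m$ with that property, such that $\nabla m\in L^q(0,T;L^p(\Omega))$ for all $p,q\in[1,\infty]$ that violate \eqref{PQ}.
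\begin{enumerate}[(i)]
\item $m$ is regular on $[0,b]$ for every $b<T$, but not on $[0,T]$.
\item $m$ is not regular on any $[0,b]$. In particular, it differs from the local regular solution with the same data.
\end{enumerate}
\end{Thm}

We call an interval $I\subset[0,T]$ \emph{strong} for $m$ if $m\in L^2(I';H^2(\Omega))$ for every compact interval $I'\subset I$. The next result is the main step towards Theorem \ref{T1}.

\begin{Thm}[Rate of Concentration]\label{T3}
Let $m$ be a weak solution with $u\in L^2(0,T;H^1(\Omega))$, and let $(t_1,t_2)$ be strong. Suppose that either $t_0=t_2$, or $t_0=t_1$ and $m(t_1)$ satisfies \eqref{IC}. If $(t_1,t_2)\cup\{t_0\}$ is not strong, then there are $x_0\in\overline\Omega$ and $c,C>0$ such that
$$\int_{\Omega\cap B_{\rho(t)}(x_0)}|\nabla m(t)|^2\ge c,\qquad\rho(t)=C\,|t-t_0|\,\big|\log|t-t_0|\big|,$$
for all $t\in(t_1,t_2)$ close to $t_0$.
\end{Thm}

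Finally, fix $m_0$ and targets with $\nabla m_d\in L^3(\Omega_T)$ and $m_\Omega\in L^2(\Omega)$, and put
$$\mathcal J(m,u)=\frac13\int_{\Omega_T}|\nabla m-\nabla m_d|^3+\frac12\|m(T)-m_\Omega\|_{L^2(\Omega)}^2+\frac12\|u\|^2_{L^2(0,T;H^1(\Omega))}.$$

\begin{Thm}[Existence of Optimal Control]\label{T4}
Let $\mathcal U\subset L^2(0,T;H^1(\Omega))$ be closed and convex. Let $\mathcal A$ be the set of pairs $(m,u)$ such that $u\in\mathcal U$, $m$ is a weak solution for $u$, and $\mathcal J(m,u)<\infty$. Then $m$ is regular for each $(m,u)\in\mathcal A$. If $\mathcal A\ne\emptyset$, then $\mathcal J$ attains its minimum on $\mathcal A$.
\end{Thm}

\subsection{Function Spaces and Inequalities}

We write $B_r$ for the disc of radius $r$ about $0$, $z=x_1+ix_2$, $\partial=\frac12(\partial_1-i\partial_2)$, $\db=\frac12(\partial_1+i\partial_2)$ and $\Gamma=\frac1{2\pi}\log|x|$. The tension and the Jacobian of a map $m$ into $\Sp$ are
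$$\tau=\Delta m+|\nabla m|^2m,\qquad J=m\cdot(\partial_1m\times\partial_2m).$$
The inequality $\|g\|_{L^s}\le C\sqrt s\,\|g\|_{H^1}$, with $s=|\log r|$, gives for small $r$
\begin{equation}\label{LOG}
\int_{\Omega\cap B_r(x)}|g|^2\le Cr^2|\log r|\,\|g\|_{H^1(\Omega)}^2 .
\end{equation}
The following small-energy estimate is classical; compare \cite{St,DT}.

\begin{Lem}\label{ER}
There is $\ep_0>0$ such that, if $m\in H^2(B_{2r};\Sp)$ and $\int_{B_{2r}}|\nabla m|^2\le\ep_0$, then for every $\xi\in\R^3$,
$$r\|\nabla^2m\|_{L^2(B_r)}+\|\nabla m\|_{L^2(B_r)}+\|m-\xi\|_{L^\infty(B_r)}\le C\big(r^{-1}\|m-\xi\|_{L^2(B_{2r})}+r\|\tau\|_{L^2(B_{2r})}\big).$$
\end{Lem}
\begin{proof}
Let $r=1$, let $\zeta$ be a cutoff, and put $Y=\|\zeta^2\nabla^2m\|_2$ and $y=\|\zeta\nabla m\|_2$. Elliptic regularity gives $Y\le C(\|\tau\|_2+\|\zeta^2|\nabla m|^2\|_2+y+\|m-\xi\|_2)$. The embedding $W^{1,1}\subset L^2$ gives $\|\zeta^2|\nabla m|^2\|_2\le C\sqrt{\ep_0}(Y+y)$, and integration by parts gives $y^2\le C\|m-\xi\|_2(Y+y)$. Now absorb $Y$ and $y$, and use $H^2\subset L^\infty$.
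\end{proof}

We attach a \emph{chart} to each $x_0\in\overline\Omega$. At an interior point it is a translation, and we put $\sigma=1$. At a boundary point, take a conformal map $\Upsilon$ from a half-disc onto a neighbourhood of $x_0$ in $\overline\Omega$. We choose it smooth up to the boundary, sending the diameter into $\partial\Omega$, with $\Upsilon(0)=x_0$ and $|\Upsilon'(0)|=1$. We extend $m\circ\Upsilon$, $u\circ\Upsilon$ and $\sigma=|\Upsilon'|^2$ evenly to the disc, and keep the names $m,u$. Then $\sigma$ is Lipschitz and $\sigma(0)=1$. The reflection doubles the energy and preserves $H^1$. It preserves $H^2$ under the Neumann condition.

\begin{Lem}\label{AE}
Let $m$ be a weak solution.
\begin{enumerate}[(i)]
\item For a.e.\ $t$, the map $m(t)$ satisfies \eqref{IC}. In every chart, and also on $\Omega$ with $\sigma=1$,
\begin{equation}\label{EQ}
\tau=\sigma\Big(\tfrac12(m_t-m\times m_t)-u+(u\cdot m)m\Big).
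\end{equation}
\item If $\int_{\Omega\cap B_r(x)}|\nabla m(t)|^2\le\ep_0/2$ for all $x\in\overline\Omega$ and $t\in I$, then
$$\|m\|_{L^2(I;H^2(\Omega))}\le C(\Omega,T,r)\big(1+\|m_t\|_{L^2(\Omega_T)}+\|u\|_{L^2(\Omega_T)}\big).$$
\end{enumerate}
\end{Lem}
\begin{proof}
Test the equation with $m\times\varphi$, where $\varphi$ is smooth. This gives \eqref{EQ} and the Neumann condition in weak form on $\Omega$ for a.e.\ $t$, and hence \eqref{EQ} in each chart. Thus $-\Delta m^k=\sum_l(m^k\nabla m^l-m^l\nabla m^k)\cdot\nabla m^l+g^k$ with $g\in L^2$. By Sharp and Topping \cite{ShT}, an $H^1$ solution of a planar system of this form, with an antisymmetric $L^2$ potential and $g\in L^s$, $1<s<2$, belongs to $W^{2,s}_{\rm loc}$. With $s=4/3$ we obtain $\nabla m\in L^4_{\rm loc}$, and so $m\in H^2_{\rm loc}$. This proves (i). Part (ii) is Lemma \ref{ER}, applied in finitely many charts.
\end{proof}

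On a strong interval, $m$ is continuous in $H^1(\Omega)$, and \eqref{EQ} gives the energy identity
\begin{equation}\label{EN}
\frac{d}{dt}\,\frac12\int\varphi|\nabla m|^2=-\int\varphi\,\sigma\Big(\frac12|m_t|^2-u\cdot m_t\Big)-\int m_t\cdot(\nabla\varphi\cdot\nabla m).
\end{equation}
It holds on $\Omega$ for $\varphi\in C^1(\overline\Omega)$, and in a chart for compactly supported $\varphi$.

We use the following known facts. A regular solution $\bar m$ exists locally in time \cite[Theorem 2.1]{PS0}. On any interval $[0,b]$ of existence, $\|\bar m\|_{\mathcal M_b}+\|\bar m\|_{L^\infty(0,b;H^2)}$ is bounded in terms of $\Omega$, $T$, $\|m_0\|_{H^2}$, $\|u\|_{L^2(0,T;H^1)}$ and $\|\nabla\bar m\|_{L^4(\Omega_b)}$, and $\bar m$ continues as long as the last norm stays finite \cite[proof of Theorem 2.2]{PS}.

\begin{Pro}\label{L4}
If $[0,b]$ is strong for a weak solution $m$, then $\bar m$ exists on $[0,b]$ and $m=\bar m$ there.
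\end{Pro}
\begin{proof}
Ladyzhenskaya's inequality gives $\nabla m\in L^4(\Omega_b)$. While $\bar m$ exists, put $d=m-\bar m$ and $g=|\nabla m|+|\nabla\bar m|$. Both maps solve $m_t=\Delta m+|\nabla m|^2m+\dv(m\times\nabla m)+m\times u-m\times(m\times u)$. Since $(\bar m\times\partial_jd)\cdot\partial_jd=0$,
\begin{align*}
\frac12\frac d{dt}\|d\|_2^2+\|\nabla d\|_2^2&\le C\int_\Omega\big((g^2+|u|)|d|^2+g|d||\nabla d|\big)\\
&\le\frac12\|\nabla d\|_2^2+C\big(1+\|g\|_4^4+\|u\|_2^2\big)\|d\|_2^2 .
\end{align*}
Gronwall's lemma gives $d=0$. The continuation property then shows that $\bar m$ exists up to time $b$.
\end{proof}

\begin{Lem}\label{CAP}
Let $U\subset\R^2$ be a bounded open set with piecewise smooth Lipschitz boundary, let $m:\overline U\to\Sp$ be smooth, and let $\xi\in\Sp$. Put $l=\int_{\partial U}|\nabla m|$ and $l_\xi=\int_{\partial U}|m-\xi||\nabla m|$. If $l\le1$, then
$$\dist\Big(\int_U(1-m\cdot\xi)J,\ 4\pi\mathbb Z\Big)\le C(l_\xi^2+l^4).$$
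\end{Lem}
\begin{proof}
Let the image of the $j$th boundary curve have length $l_j$ and distance $d_j$ from $\xi$. Then $\sum l_j\le l$ and $\sum d_jl_j\le l_\xi$. Fill each image by the geodesic cone from one of its points. The cone has area at most $Cl_j^2$, and $1-y\cdot\xi=\frac12|y-\xi|^2\le C(d_j+l_j)^2$ on it. We obtain a Lipschitz map from a closed oriented surface to $\Sp$. The pull-back of $(1-y\cdot\xi)\,dA$ under this map integrates to $4\pi$ times its degree, and the cones contribute at most $C(l_\xi^2+l^4)$.
\end{proof}

\section{Magnetizations with Small Tension}\label{S3}

Let $\n=(0,0,1)$. For $y\in\R^3$ put $y^h=y_1+iy_2$, and identify $\mathbb C$ with the horizontal plane in $\R^3$. Fix a radial $\phi\in C_c^\infty(B_{1/2})$ with $0\le\phi\le1$ and $\phi=1$ on $B_{1/4}$. Set
$$v=m^h,\qquad\mu=1-m_3=\tfrac12|m-\n|^2,\qquad Z=\mu\nabla v-v\nabla\mu,\qquad P=\int_{B_{1/2}}Z\in\mathbb C^2 .$$
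Then $|Z|\le C|m-\n|^2|\nabla m|$ and $(m\times\nabla m)^h=i(\nabla v-Z)$. The conservation law $\dv(m\times\nabla m)=m\times\tau$ therefore reads
\begin{equation}\label{CL}
\Delta v-\dv Z=F:=-i(m\times\tau)^h,\qquad\dv\im(\bar v\nabla v)=(m\times\tau)_3 .
\end{equation}
Note that $-i(m\times y)^h=y^h+O(|m-\n||y|)$ for every $y\in\R^3$.

In this section $m\in H^2(B_1;\Sp)$ satisfies
\begin{equation}\label{HY}
\int_{B_1}|\nabla m|^2<\Lambda,\quad\int_{B_{7/8}\setminus B_\ep}|\nabla m|^2<\ep_0,\quad\|m-\n\|_{L^2(B_1)}<\ep,\quad\|\tau\|_{L^2(B_1)}<\ep .
\end{equation}
The positive constants $c,C$ depend only on $\Lambda$ and may change from line to line, and $\ep$ is small in terms of $\Lambda$. Our aim is the following result, in which $\kappa=1+i$ and $\bar A\cdot P=\bar A_1P_1+\bar A_2P_2$.

\begin{Pro}\label{EL}
Assume \eqref{HY}. Let $\ell(x)=\ell(0)+A\cdot x$, $A\in\mathbb C^2$, satisfy $\|\ell\|_{L^\infty(B_1)}\le\ep$. Put $w=v-\ell$ and $\mathcal X=\|w\|_{L^1(B_1)}+|P|$. Let $\cQ$ denote any quantity whose modulus is at most $\delta\|\tau\|^2_{L^2(B_1)}+C_\delta(\mathcal X^2+\ep^{2+c})$ for every $\delta\in(0,1)$. Then:
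\begin{enumerate}[(a)]
\item $|P|\le C|\log\ep|^{-1/2}\|m-\n\|_{L^2(B_{\ep^{1/16}})}+C\ep^{1+c}$ and $\int_{B_{1/2}}|x|^{1/2}|Z|\le C\ep^{1+c}$;
\item $\int_{B_{1/2}\setminus B_{1/4}}|\nabla m-A|^2=\cQ$;
\item $\int\phi\,(\tau+m\times\tau)\cdot(m-\n-\ell)=\re(\bar\kappa\,\bar A\cdot P)+\cQ$;
\item $\dist\big(\frac12\int\phi\,(|\nabla m|^2-|A|^2),\,4\pi\mathbb Z\big)\le C|A|\mathcal X+\cQ$.
\end{enumerate}
\end{Pro}

Smooth maps are dense in $H^2(B_1;\Sp)$, the hypotheses are open, and the conclusions are closed. We may therefore assume that $m$ is smooth. Lemma \ref{ER} on dyadic annuli and the trace inequality give, for $2\ep\le r<3/4$,
\begin{equation}\label{OUT}
\sup_{B_{3/4}\setminus B_r}|m-\n|+\|\nabla m\|_{L^2(B_{3/4}\setminus B_r)}+\int_{\partial B_r}|\nabla m|\le\frac{C\ep}r .
\end{equation}

\subsection{The Two Energy Densities}

Define $\omega^\pm=(\omega_1^\pm,\omega^\pm_2)$ and $e_\pm$ by
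$$\omega_1^\pm=\tfrac12(\partial_1m\mp m\times\partial_2m),\qquad\omega_2^\pm=\pm m\times\omega_1^\pm,\qquad e_\pm=|\omega_1^\pm|^2=\tfrac14|\nabla m|^2\pm\tfrac12J .$$
Direct calculation gives
\begin{equation}\label{OM}
\dv\omega^\pm=\tfrac12\tau-2e_\pm m,\qquad\curl\omega^\pm=\pm\tfrac12m\times\tau,\qquad\omega_1^\pm\times\omega_2^\pm=\pm e_\pm m .
\end{equation}
The Hopf differential $\Phi=4\,\partial m\cdot\partial m$ satisfies $|\Phi|=4\sqrt{e_+e_-}$ and $\db\Phi=2\tau\cdot\partial m$. Put $N_\pm=(e_\pm+\ep^2)^{1/2}$. We write $\langle g\rangle_r$ for the mean of $g$ over $B_r$, and $[g]_{s,r}=\langle|g|^s\rangle_r^{1/s}$.

\begin{Lem}\label{BMO}
For $r\le1/2$ and $s>0$,
\begin{gather}
[\nabla\log N_\pm]_{7/4,r}\le C/r,\qquad[N_+N_-]_{7/4,r}\le C\ep/r,\label{MO}\\
\big|\{x\in B_r:|\log N_\pm-\langle\log N_\pm\rangle_r|>s\}\big|\le Cr^2\exp(-cs).\label{JN}
\end{gather}
\end{Lem}
\begin{proof}
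We use a regularized form of the classical Bochner identity for $\log e_\pm$. Fix a sign and write $\omega=\omega_1^\pm$, $N=N_\pm$ and $\mathrm j=\pm m\times$. Let $D_k$ be the tangential part of $\partial_k$. It commutes with $\mathrm j$, and $[D_1,D_2]\omega=-J\,m\times\omega$. The tangential part of the first identity in \eqref{OM} is $D_1\omega+\mathrm jD_2\omega=\tau/2$. With $\alpha_k=\mathrm j\omega\cdot D_k\omega$, it gives
$$\nabla\log N=V+N^{-2}(\alpha_2,-\alpha_1),\qquad V=\tfrac12N^{-2}(\omega\cdot\tau,\ \mathrm j\omega\cdot\tau).$$
Let $d=\mathrm jD_1\omega\cdot D_2\omega$. Then
$$\partial_1\alpha_2-\partial_2\alpha_1=2d\mp J|\omega|^2,\qquad\nabla(N^2)\cdot(\alpha_2,-\alpha_1)=2|\omega|^2d,\qquad2d=|D\omega|^2-\tfrac14|\tau|^2 .$$
Consequently
$$g:=\Delta\log N-\dv V=\frac{2\ep^2d}{N^4}\mp\frac{J|\omega|^2}{N^2}\ge-\frac{|\tau|^2}{4\ep^2}-|J| .$$
By \eqref{HY}, the negative part of $g$ is bounded in $L^1(B_1)$, and $V$ is bounded in $L^2(B_1)$. The function $\psi=\log(N/\ep)$ satisfies $0\le\psi\le e_\pm/\ep^2$, so it is bounded in $L^1(B_{3/4}\setminus B_{1/2})$ by \eqref{OUT}. Testing $g$ with a cutoff in $B_{3/4}$ that equals one on $B=B_{5/8}$, we obtain $\|g\|_{L^1(B)}\le C$.

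On $B$ we have $\psi=\Gamma*(1_Bg)+\dv\Gamma*(1_BV)+\psi_0$ with $\psi_0$ harmonic. Since $\psi_0$ is bounded in $L^1(B\setminus B_{1/2})$, its gradient is bounded on $\partial B_{9/16}$, and hence on $B_{1/2}$. Minkowski's inequality for the first term and the Calder\'on-Zygmund inequality for the second give
$$\|\nabla\psi\|_{L^{7/4}(B_r(x)\cap B_{1/2})}\le Cr^{1/7}\quad\text{for all }x\text{ and }r.$$
This proves the first bound in \eqref{MO}. It also proves \eqref{JN}, by the John-Nirenberg inequality \cite[Theorem 7.21]{GT}.

Next, $\|\db\Phi\|_{L^1(B_1)}\le C\ep$ and $\|\Phi\|_{L^1(B_{3/4}\setminus B_{1/2})}\le C\ep^2$. The same argument with the Cauchy kernel gives $\|\Phi\|_{L^{7/4}(B_r)}\le C\ep r^{1/7}$. It remains to note that $N_+N_-\le|\Phi|+C\ep|\nabla m|+\ep^2$.
\end{proof}

The reflection $x_2\mapsto-x_2$ exchanges $e_+$ and $e_-$ and does not affect Proposition \ref{EL}. The next lemma shows that one of the two densities is negligible at intermediate radii.

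\begin{Lem}\label{NECK}
After this reflection, if necessary, the following holds for some $\nu=\nu(\Lambda)>0$. For $C\ep\le r'\le r\le1/2$,
\begin{align}
\Big|\int_{B_r}e_-m\Big|&\le Cr\int_{\partial B_r}e_-+C\ep^2r^\nu,\label{N1}\\
\Big|\int_{B_r}e_-m_3\Big|+\int_{B_r\setminus B_{r'}}e_-&\le C\ep^2\big(r^\nu+(\ep/r')^\nu\big).\label{N2}
\end{align}
\end{Lem}
\begin{proof}
By \eqref{OUT} there is a constant $K$ with $m_3\ge1/2$ on $B_{3/4}\setminus B_{K\ep}$. By \eqref{MO} and Fubini's theorem, some $r_*\in[K\ep,2K\ep]$ satisfies
$$\int_{\partial B_{r_*}}|\nabla\log N_\pm|\le C,\qquad\int_{\partial B_{r_*}}N_+N_-\le C\ep .$$
On this circle $\log N_\pm$ have bounded oscillation, and $N_+N_-\le C$ at some point. So one of the two functions, which we take to be $N_-$, is at most $C$ on the whole circle. The means of $\log N_-$ over the disc and over the circle differ by at most $Cr_*^{-1}\int_{B_{r_*}}|\nabla\log N_-|\le C$. By \eqref{JN}, the set $B_{r_*}\cap\{N_->\ep^{-1/2}\}$ has measure at most $C\ep^{2+c}$.

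Write $\omega^-=\nabla Y+b$ on $B_1$, where $b=(-\partial_2,\partial_1)\,\Gamma*(1_{B_1}\curl\omega^-)$. By \eqref{OM}, $\|b\|_{H^1(B_1)}\le C\ep$. Hence $\|b\|_{L^2(E)}\le C_\delta\,\ep|E|^{1/2-\delta}$ for every $E\subset B_1$ and $\delta>0$. Splitting $B_{r_*}$ according to whether $N_->\ep^{-1/2}$, we obtain
$$\int_{B_{r_*}}|b||\omega^-|\le C\ep^{2+c}.$$
We also have $\int_{B_r}|b|^2+r\int_{\partial B_r}|b|^2\le C\ep^2r$, by the trace inequality. Stokes' theorem and Wirtinger's inequality give $|\int_{B_r}\partial_1Y\times\partial_2Y|\le Cr\int_{\partial B_r}|\nabla Y|^2$. The last identity in \eqref{OM} now yields, for $r_*\le r\le3/4$,
\begin{equation}\label{N3}
\Big|\int_{B_r}e_-m\Big|\le Cr\int_{\partial B_r}e_-+C\ep^{2+c}+C\ep^2r+C\ep r^{1/2}\Big(\int_{B_r\setminus B_{r_*}}e_-\Big)^{1/2}.
\end{equation}

Put $\Theta(r)=\int_{B_r}e_-m_3$, so that $\Theta'(r)\ge\frac12\int_{\partial B_r}e_-$ on $[r_*,3/4]$. By \eqref{OUT}, some $r^*\in(1/2,3/4)$ has $\int_{\partial B_{r^*}}e_-\le C\ep^2$. Apply \eqref{N3} at $r_*$ and at $r^*$, and absorb its last term. This gives
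$$\int_{B_{r^*}\setminus B_{r_*}}e_-\le C\ep^2,\qquad|\Theta|\le C\ep^2\ \text{ on }[r_*,r^*].$$
Thus \eqref{N3} implies \eqref{N1} with some exponent $c$ in place of $\nu$. For small $\nu<c$ it follows that $r\Theta'\ge\nu|\Theta|-C\ep^2r^c$, and so
$$(r^{-\nu}\Theta)'\ge-C\ep^2r^{c-\nu-1},\qquad(r^\nu\Theta)'\ge-C\ep^2r^{c+\nu-1}.$$
Integrate the first inequality over $[r,1/2]$ and the second over $[r_*,r]$. We obtain $|\Theta(r)|\le C\ep^2(r^\nu+(\ep/r)^\nu)$, which gives \eqref{N2}.
\end{proof}

\subsection{Quantization of the Energy}

For the rest of this section, $R=\ep^{1/8}$.

\begin{Lem}\label{QU}
We have $\dist\big(\frac12\int\phi\,\mu|\nabla m|^2,\,4\pi\mathbb Z\big)\le C\ep^{2+c}$.
\end{Lem}
\begin{proof}
Let $\gamma\in(0,1/8]$, to be fixed below. By \eqref{N2} and \eqref{N1}, there is $\rho\in[\ep^{1-\gamma},2\ep^{1-\gamma}]$ with
\begin{equation}\label{Q1}
\rho\int_{\partial B_\rho}e_-+\Big|\int_{B_\rho}e_-m\Big|+\int_{B_R\setminus B_\rho}e_-\le C\ep^{2+\gamma\nu}.
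\end{equation}
Let $h=\min(N_+,N_-)$. By \eqref{MO}, $[h]_{7/2,\rho}^2\le[N_+N_-]_{7/4,\rho}\le C$. We claim that there are $\xi\in\Sp$ and $c_1>0$, with $c_1$ independent of $\gamma$, such that
\begin{equation}\label{Q2}
\big[\,h\,|m-\xi|\,\big]_{7/3,\rho}\le C\ep^{c_1}.
\end{equation}
By interpolation, it suffices to show that $\langle h|m-\xi|\rangle_\rho\le C\ep^c$. There are two cases.

Suppose that one of $\langle\log N_\pm\rangle_\rho$ is at least $\frac12|\log\ep|$. By \eqref{JN}, $\max(N_+,N_-)\ge\ep^{-1/4}$ outside a subset of $B_\rho$ of measure $C\ep^c\rho^2$. There $h\le\ep^{1/4}N_+N_-$. Using H\"older's inequality on the exceptional set, we get $\langle h\rangle_\rho\le C\ep^c$, and any $\xi$ will do.

Otherwise, \eqref{JN} gives $|\nabla m|\le C\ep^{-3/4}$ outside such a set. Then $\rho\langle|\nabla m|\rangle_\rho\le C\rho\ep^{-3/4}+C\ep^{c}\le C\ep^{c}$. Poincar\'e's inequality provides $\xi\in\Sp$ with $\langle|m-\xi|\rangle_\rho\le C\ep^c$, and the Cauchy-Schwarz inequality proves the claim.

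Fix $\gamma=\min(1/8,c_1/2)$. For $s\in(0,1)$ let $U=B_\rho\cap\{\log(N_-/N_+)>s\}$. On $\partial U\cap B_\rho$ we have $|\nabla m|\le Ch$. By the coarea formula, \eqref{MO}, \eqref{Q2} and Sard's theorem, we can choose $s$ to be a regular value both in the disc and on the circle, with
$$\int_{\partial U\cap B_\rho}|\nabla m|\le C\rho,\qquad\int_{\partial U\cap B_\rho}|m-\xi||\nabla m|\le C\rho\,\ep^{c_1}.$$
On $\partial U\cap\partial B_\rho$ we have $|\nabla m|^2\le4e_-$. By \eqref{Q1}, the integral of $|\nabla m|$ over this set is at most $C\ep^{1+\gamma\nu/2}$. Lemma \ref{CAP} shows that $\int_U(1-m\cdot\xi)J$ lies within $C\ep^{2+c}$ of $4\pi\mathbb Z$.

Since $J=e_+-e_-$, we have $|e_-+1_UJ|\le Ch^2$ on $B_\rho$. By \eqref{Q2}, it follows that $\int_{B_\rho}(1-m\cdot\xi)e_-$ lies within $C\ep^{2+c}$ of $4\pi\mathbb Z$. By \eqref{Q1} the same is true of $\int_{B_R}e_-$, and by \eqref{N2} it is true of $\int_{B_R}\mu e_-$.

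Finally, $\frac12\mu|\nabla m|^2=2\mu e_-+\mu J$. By Lemma \ref{CAP} with $\xi=\n$ and \eqref{OUT}, $\int_{B_R}\mu J$ lies within $C(\ep/R)^4$ of $4\pi\mathbb Z$. By \eqref{OUT} again, $\int_{B_{1/2}\setminus B_R}\mu|\nabla m|^2\le C(\ep/R)^4=C\ep^{7/2}$.
\end{proof}

\subsection{The Dipole Moment}

\begin{proof}[Proof of Proposition \ref{EL}]
Write $P\cdot x=P_+z+P_-\bar z$ and $A\cdot x=A_+z+A_-\bar z$. Then
$$P\cdot\nabla\Gamma=\frac{P_-}{2\pi z}+\frac{P_+}{2\pi\bar z},\qquad\bar A\cdot P=2(\bar A_+P_++\bar A_-P_-).$$

\emph{Step 1: expansion of $v$.} By \eqref{HY} and \eqref{OUT}, $\|Z\|_{L^1(B_1)}\le C\ep$ and $\|Z\|_{L^2(B_{3/4}\setminus B_{\sqrt\ep})}\le C\ep^{3/2}$. This gives $\mathcal X\le C\ep$ and the second bound in (a). Put
$$v_2=\dv\Gamma*(1_{B_{3/4}}Z)-P\cdot\nabla\Gamma .$$
The part of $Z$ outside $B_{\sqrt\ep}$ contributes to $v_2$ a function of size $C\ep^{3/2}$ in $H^1(B_1)$, and a term $O(\ep^{3/2})\cdot\nabla\Gamma$. The remainder is
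$$\int_{B_{\sqrt\ep}}\big(\nabla\Gamma(x-y)-\nabla\Gamma(x)\big)\cdot Z(y)\,dy .$$
It is $O(\ep^{3/2}|\log\ep|)$ in $L^1(B_1)$. For $R\le|x|\le1$, it and its gradient are $O(\ep^{3/2}|x|^{-3})$. Hence
\begin{equation}\label{DE}
w=P\cdot\nabla\Gamma+v_1+v_2,\qquad\|v_2\|_{L^1(B_1)}+\|v_2\|_{H^1(B_1\setminus B_R)}\le C\ep^{5/4},
\end{equation}
where $\Delta v_1=F$ in $B_{3/4}$ by \eqref{CL}, and $\|v_1\|_{L^1(B_{3/4})}\le C(\mathcal X+\ep^{5/4})$. Interior elliptic estimates and interpolation give
$$\|v_1\|_{H^2(B_{1/2})}\le C(\|\tau\|_2+\mathcal X+\ep^{5/4})\le C\ep,\qquad\|v_1\|^2_{H^1(B_{1/2})}=\cQ .$$
The norm of $P\cdot\nabla\Gamma$ in $L^2(B_{\sqrt R}\setminus B_R)$ is a constant multiple of $|P||\log\ep|^{1/2}$, and $|\ell|+|v_1|\le C\ep$ there. So \eqref{DE} proves (a).

We have $(\omega_1^-)^h=\db v+O(|m-\n||\nabla m|)$. By \eqref{N2}, \eqref{OUT} and $|A|\le C\ep$,
\begin{equation}\label{DB}
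\|\db w\|_{L^2(B_{2R}\setminus B_R)}\le C\ep^{1+c}.
\end{equation}
Apply $\db$ to \eqref{DE} on this annulus, and use $\|\nabla v_1\|_{L^2(B_{2R})}\le C\ep R^{1/2}$. We find $|P_+|\le CR\ep^{1+c}$. It now follows from \eqref{DE} that
\begin{equation}\label{WQ}
\|\db w\|^2_{L^2(B_{1/2}\setminus B_R)}+\|w\|^2_{H^1(B_{1/2}\setminus B_{1/4})}=\cQ .
\end{equation}
Since $\|\nabla\mu\|_{L^2(B_{1/2}\setminus B_{1/4})}\le C\ep^2$, this proves (b).

\emph{Step 2: the damping term.} We show that
\begin{equation}\label{RE}
\int\phi\,\tau\cdot(m-\n-\ell)=\re(\bar A\cdot P)+\cQ .
\end{equation}
Let $\chi=\phi(\cdot/4R)$, whose gradient is supported in $R\le|x|\le2R$. There $\omega_j^-\cdot m=0$ gives
$$(\omega_1^-\cdot\n,\ \omega_2^-\cdot\n)=-\big(\re(\bar v\,\db v),\ \re(-i\bar v\,\db v)\big)+O(|m-\n|^2|\nabla m|).$$
By \eqref{OM}, $\tau_3=2\dv(\omega^-\cdot\n)+4e_-m_3$. By \eqref{N2}, $\int\chi e_-m_3=O(\ep^{2+c})$. Moreover $\tau\cdot m=0$, $\int\chi|\tau||\ell|\le C\ep^2R$, and $\int|\nabla\chi||m-\n|^2|\nabla m|\le C(\ep/R)^3$. Therefore
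$$\int\chi\,\tau\cdot(m-\n-\ell)=-4\re\int\partial\chi\,\bar v\,\db v+O(\ep^{2+c}).$$
Outside $B_R$ we use $\tau\cdot(m-\n-\ell)=\re(\bar w\Delta w)+|\nabla m|^2\re(\bar wv)-\mu\tau_3$. By \eqref{OUT}, the last two terms contribute $O(\ep^{2+c})$. Write $\Delta=4\partial\db$, integrate by parts and use \eqref{WQ}:
$$\int(\phi-\chi)\,\tau\cdot(m-\n-\ell)=4\re\int\partial\chi\,\bar w\,\db w+\cQ .$$
Now $\bar v\,\db v-\bar w\,\db w=A_-\bar v+\bar\ell\,\db w$. The last term contributes $O(\ep^{2+c})$, by \eqref{DB}. Since $\int z^{-1}\db\chi=-\pi$, \eqref{DE} gives $\int v\,\db\chi=-\frac12P_-+O(\ep^{1+c})$. The left side of \eqref{RE} thus equals $2\re(A_-\bar P_-)+\cQ$. As $|A_+P_+|\le C\ep^{2+c}$, this is \eqref{RE}.

\emph{Step 3: the precession term.} Put $\Xi=\int w\,\Delta(\phi\bar\ell)$. We have $\Delta\ell=0$ and $\nabla(\phi\bar\ell)=\bar A+O(\ep|x|)$. So \eqref{CL} and (a) give $\int\phi\bar\ell F=\Xi+\bar A\cdot P+O(\ep^{2+c})$. Since $F=\tau^h+O(|m-\n||\tau|)$ and $(m\times\tau)^h=iF$,
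\begin{equation}\label{XI}
\int\phi\,\tau\cdot\ell=\re(\Xi+\bar A\cdot P)+\cQ,\qquad\int\phi\,(m\times\tau)\cdot\ell=-\im(\Xi+\bar A\cdot P)+\cQ .
\end{equation}
By \eqref{CL}, $\int\phi(m\times\tau)_3=-\int\nabla\phi\cdot\im(\bar v\nabla v)$. Insert $v=\ell+w$. The term quadratic in $\ell$ vanishes, because $\dv\im(\bar\ell\nabla\ell)=0$. The mixed terms equal $\im\Xi$ after an integration by parts. The term quadratic in $w$ is $\cQ$, by \eqref{WQ}. Hence
$$\int\phi\,(m\times\tau)\cdot(m-\n-\ell)=\im(\bar A\cdot P)+\cQ .$$
Adding \eqref{RE} proves (c).

\emph{Step 4: the energy.} We have $|\nabla m|^2=\mu|\nabla m|^2+\tau_3+\Delta\mu$. By \eqref{RE} and \eqref{XI}, $\int\phi\tau_3=-\re(\Xi+2\bar A\cdot P)+\cQ$. On the support of $\nabla\phi$ we have $\mu=\frac12|\ell+w|^2+O(\ep^4)$, so
$$\int\mu\Delta\phi=|A|^2\int\phi+\re\int\bar\ell\,w\,\Delta\phi+\cQ .$$
Combining these identities, we get
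$$\frac12\int\phi\,(|\nabla m|^2-|A|^2)=\frac12\int\phi\,\mu|\nabla m|^2-\re\Big(\bar A\cdot\Big(P+\int w\nabla\phi\Big)\Big)+\cQ .$$
Lemma \ref{QU} now gives (d).
\end{proof}

\section{Rate of Concentration}\label{S4}

Let $m$ and $t_0$ be as in Theorem \ref{T3}, and translate time so that $t_0=0$. We speak of \emph{collapse} if $t_0=t_2$ and of \emph{birth} if $t_0=t_1$. In this section $m(0)$ denotes the state at the time $t_0$.

By \eqref{EN}, the measures $\frac12|\nabla m(t)|^2dx$ converge on $\overline\Omega$ as $t\to0$ within the strong interval. The limit is $\frac12|\nabla m(0)|^2dx+\mathfrak m$, with $\mathfrak m\ge0$. If $\mathfrak m(\{x\})<\ep_0/4$, then Lemma \ref{ER} in the chart at $x$ shows that $m\in L^2_tH^2_x$ near $x$, up to $t=0$. Then $m$ is continuous in $H^1$ there, and $\mathfrak m$ vanishes near $x$. So $\mathfrak m$ is a finite sum of atoms. It is not zero, because $(t_1,t_2)\cup\{t_0\}$ is not strong.

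Let $x_0$ be an atom. We work in the chart at $x_0$, on a disc so small that $\mathfrak m=\mathfrak m_0\delta_0$ there, with $\mathfrak m_0>0$. Constants may now depend on $m$, $u$ and the chart, but not on the scale.

\subsection{The Excess}

Let $I_r=(-r^2,0)$ for a collapse and $I_r=(0,r^2)$ for a birth, and put $Q_r=B_r\times I_r$. Let $\mathsf L_r$ be the projection of $m(0)$ in $L^2(B_r)$ onto the affine maps $\R^2\to\R^3$. Define
\begin{align*}
a(r)&=r|\nabla\mathsf L_r|,&X(r)&=\sup_{t\in\overline{I_r}}r^{-2}\|m(t)-\mathsf L_r\|_{L^1(B_r)},\\
W(r)&=r^2|\log r|,&D(r)&=\int_{Q_r}|m_t|^2+\int_{B_r}|\nabla m(0)-\nabla\mathsf L_r|^2 .
\end{align*}
The projection is bounded from $L^1(B_1)$ to $C^1(\overline{B_1})$. Together with Poincar\'e's inequality, this has three consequences. First, $X(r)$ and $D(r)$ are at most $C$ times the corresponding expressions with any other affine map in place of $\mathsf L_r$. Second, for $0<\theta<1$,
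\begin{equation}\label{AF}
a(\theta r)\le\theta a(r)+C_\theta X(r),\qquad|\mathsf L_{\theta r}(0)-\mathsf L_r(0)|\le C_\theta X(r).
\end{equation}
Third, $\|m(t)-\mathsf L_r\|_{L^2(B_r)}\le Cr\sqrt{D(r)}$ for $t\in \overline{I_r}$. In particular $X^2\le CD$, and all four quantities tend to zero with $r$.

By \eqref{LOG}, $\int_{Q_r}|u|^2+\sup_{B_r}|\sigma-1|^2\le CW(r)$. For a birth we have $m(0)\in H^2$, and so
\begin{equation}\label{BI}
a(r)^2+\int_{B_r}|\nabla m(0)-\nabla\mathsf L_r|^2\le CW(r).
\end{equation}

Let $\ep_1$ be a small constant. A pair $(\ep,\xi)\in(0,\ep_1]\times\Sp$ is \emph{admissible at the scale $r$} if
$$a(r)^2+D(r)+W(r)+|\mathsf L_r(0)-\xi|^2\le\ep^2 .$$
By Poincar\'e's inequality, such a $\xi$ exists whenever $C(a^2+D+W)\le\ep^2\le\ep_1^2$. Let $c\le1/32$ be an exponent for which Proposition \ref{EL} holds, and put
$$\beta=c/4,\qquad S^2=\frac{D(r)}{|\log\ep|}+W(r)+\ep^{2+\beta}.$$
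We omit the argument $r$ when no confusion can arise. The symbol $\cR$ denotes any quantity with $|\cR|\le\delta D+C_\delta(X^2+S^2)$ for every $\delta\in(0,1)$. Note that $\sqrt{D|\cR|}$ is again such a quantity.

\begin{Lem}\label{STEP}
If $(\ep,\xi)$ is admissible at the scale $r$ and $0<\theta\le1/8$, then
\begin{align}
X(\theta r)&\le C\theta^2X+C\theta^{-2}S,\label{SX}\\
D(\theta r)&\le Ca(X+S)+\cR,\label{SD}
\end{align}
with constants independent of $\theta$.
\end{Lem}
\begin{proof}
\emph{Step 1: good times.} Replace $m$ and $u$ by $m(rx,r^2t)$ and $r^2u(rx,r^2t)$, keeping the number $W=W(r)$. Rotate so that $\xi=\n$. Let $\ell=\mathsf L_1^h$ and $A=\nabla\ell$. For all $t\in\overline{I_1}$,
$$\|m(t)-\n\|_{L^2(B_1)}+\|Z(t)\|_{L^1(B_1)}+\|\ell\|_{L^\infty(B_1)}\le C\ep,\qquad\|\mu(t)\|_{L^1(B_1)}\le C\ep^2 .$$
In particular $\mathsf L_1=\n+\ell+O(\ep^2)$. By \eqref{EQ}, $\int_{Q_1}|\tau|^2\le C(D+W)\le C\ep^2$.

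Put $\ep'=\ep^{1-\beta}$. Integrate \eqref{EN} between $0$ and $t$, with a cutoff that vanishes near the origin and has gradient at most $C/\ep'$. This gives
$$\int_{B_{7/8}\setminus B_{\ep'}}|\nabla m(t)|^2\le C\ep^2+C\ep/\ep'<\ep_0\qquad(t\in I_1).$$
Call $t$ \emph{good} if $m(t)\in H^2(B_1)$ and $\|\tau(t)\|_{L^2(B_1)}<\ep'$. The other times are \emph{bad}, and their measure is at most $C\ep^{2\beta}$. At a good time Proposition \ref{EL} applies with $\ep'$ in place of $\ep$. Observe that $(\ep')^{j+c}\le\ep^{j+\beta}$ for $j=1,2$, and that $\|m(t)-\n\|_{L^2(B_s)}\le C\sqrt D+C\ep s$ for $s\le1$. Hence
\begin{equation}\label{GT}
|P(t)|\le CS,\qquad\int_{B_{1/2}}|x|^{1/2}|Z(t)|\le C\ep^{1+\beta}\qquad\text{at good times.}
\end{equation}
It follows that $\mathcal X\le C(X+S)$ at good times, and that the integral of $\cQ$ over these times is $\cR$.

\emph{Step 2: proof of \eqref{SX}.} Inserting \eqref{EQ} into \eqref{CL}, we get
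\begin{equation}\label{HE}
v_t-\kappa\Delta v=-\kappa\dv Z+f,\qquad|f|\le C(|m-\n|+|\sigma-1|)|m_t|+C|u| .
\end{equation}
Thus $\|f\|_{L^1(Q_1)}\le C(\ep^2+\sqrt W)$. Let $G(x,t)=(4\pi\kappa t)^{-1}\exp(-|x|^2/(4\kappa t))$ and
\begin{equation}\label{DU}
V(t)=\int_{\{s\in I_1:\,s<t\}}G(t-s)*\big(-\kappa\dv(1_{B_{1/2}}Z)+1_{B_{1/2}}f\big)(s)\,ds .
\end{equation}
We have $\|G(t)\|_1\le C$, $\|\nabla G(t)\|_1\le Ct^{-1/2}$ and $\|\nabla G(\cdot-y,t)-\nabla G(\cdot,t)\|_1\le C|y|^{1/2}t^{-3/4}$. By \eqref{GT}, the good times in the $Z$ term contribute at most $CS$ to $\|V(t)\|_1$. The bad times contribute at most $C\ep\cdot\ep^\beta$. Therefore $\sup_t\|V(t)\|_1\le CS$.

The function $H=v-V$ solves $H_t=\kappa\Delta H$ in $B_{1/2}\times I_1$, and
$$\sup_t\|H(t)-\ell\|_{L^1(B_{1/2})}\le C(X+S).$$
For a collapse, interior parabolic estimates show that on $Q_\theta$ the function $H$ is within $C\theta^2(X+S)$ of $H(0,0)+\nabla H(0,0)\cdot x$. For a birth, first subtract $G(t)*(1_{B_{1/2}}(v(0)-\ell))$ from $H$. Its $L^1$ norm is at most $C\sqrt W$, by \eqref{BI}. After this subtraction $H-\ell$ extends by zero to a solution for negative times, and the same estimates apply. The third component of $m$ is within $C\ep^2$ of $1$ in $L^1(B_1)$. This proves \eqref{SX}.

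\emph{Step 3: proof of \eqref{SD}.} Choose a good time $t_*$ with $|t_*|\ge1/2$ and $\|\tau(t_*)\|_2^2\le C(D+W)$. Let $I'$ be the interval between $0$ and $t_*$, and put $\mathcal E(t)=\frac12\int\phi(|\nabla m(t)|^2-|A|^2)$.

In the last term of \eqref{EN}, with $\varphi=\phi$, write $\nabla m=A+(\nabla m-A)$. After integration over $I'$, the first part involves only $m(t_*)-m(0)$ and is $O(aX)$. The second part is $\cR$, provided that
$$\int_{I_1}\int_{B_{1/2}\setminus B_{1/4}}|\nabla m-A|^2=\cR .$$
For the good times this is Proposition \ref{EL}(b). At a.e.\ bad time, Lemma \ref{ER} and interpolation between $L^2$ and $H^2$ bound the inner integral by $C\ep(\ep+\|\tau(t)\|_2)$. So the bad times contribute at most $C\ep^{2+\beta}$. The control term in \eqref{EN} is $O(\sqrt{DW})$, which is $\cR$. Hence
\begin{equation}\label{BAL}
\frac12\int_{I'}\int\phi\,\sigma|m_t|^2=\pm\big(\mathcal E(t_*)-\mathcal E(0)-\mathfrak m_0\big)+O(aX)+\cR,
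\end{equation}
with the upper sign for a collapse and the lower sign for a birth. By Proposition \ref{EL}(d) and an integration by parts, there is an integer $j$ such that
$$\mathcal E(t_*)=4\pi j+O\big(a(X+S)\big)+\cR,\qquad\mathcal E(0)=\frac12\int\phi|\nabla m(0)-A|^2+O(aX).$$
In particular, \eqref{BAL} gives $|4\pi j-\mathfrak m_0|\le C\ep^2$. At small scales there are admissible pairs with $\ep$ arbitrarily small, so $\mathfrak m_0\in4\pi\mathbb Z$. If $\ep_1$ is small, it follows that $4\pi j=\mathfrak m_0$ for every admissible pair.

For a collapse, $\int\phi|\nabla m(0)-A|^2$ enters \eqref{BAL} with the favourable sign. For a birth it is $\cR$, by \eqref{BI}. In both cases
$$\int_{I'}\int_{B_{1/4}}|m_t|^2+\int_{B_{1/4}}|\nabla m(0)-A|^2\le Ca(X+S)+\cR,$$
which implies \eqref{SD}.
\end{proof}

\subsection{Decay of the Excess}

For $K\ge1$, Lemma \ref{STEP} gives
$$KX(\theta r)^2+D(\theta r)\le C\theta^4KX^2+C\theta^{-4}KS^2+Ca(X+S)+\delta D+C_\delta(X^2+S^2).$$
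Fix $\theta$ so that $C\theta^4\le\theta^2/16$, and take $\delta=\theta^2/16$. From now on constants may depend on $\theta$. Young's inequality gives $Ca(X+S)\le\frac{\theta^2}{16}KX^2+KS^2+Ca^2/K$. Consequently there is $K_0$ such that, for $K_0\le K\le|\log\ep|/K_0$,
\begin{equation}\label{IT}
KX(\theta r)^2+D(\theta r)\le\frac{\theta^2}4\big(KX^2+D\big)+\frac{Ca^2}K+CK\big(W+\ep^{2+\beta}\big).
\end{equation}

We first use \eqref{IT} with $K$ fixed. Let $\mathcal N=a^2+KX^2+D+K^2W$ and $\ep=C\sqrt{\mathcal N}$, and let $\gamma>0$. By \eqref{AF}, $a(\theta r)^2\le(1+\gamma)\theta^2a^2+C_\gamma X^2$. Also $W(\theta r)/W(r)\to\theta^2$ and $\mathcal N(r)\to0$ as $r\to0$. Taking $K$ large and then $r$ small, we obtain
$$\mathcal N(\theta r)\le(1+2\gamma)\theta^2\mathcal N(r).$$
Put $r_k=\theta^k$. Since $\gamma$ is arbitrary, $(a^2+X^2+D)(r_k)=O(r_k^{s})$ for every $s<2$. By \eqref{AF}, the vectors $\mathsf L_{r_k}(0)$ converge to a unit vector, with error $O(r_k^{s/2})$. We rotate so that this vector is $\n$. For large $k$, the pair
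\begin{equation}\label{EK}
(\ep_k,\n),\qquad\ep_k=r_k^{2/(2+\beta)},
\end{equation}
is therefore admissible at the scale $r_k$. We use these pairs from now on. They satisfy $\ep_k^{2+\beta}\le W(r_k)$.

We may now take $K=c_2k$ in \eqref{IT}, with a small $c_2>0$. Define
$$y_k=r_k^{-2}\big(c_2kX(r_k)^2+D(r_k)\big),\qquad\alpha_k=r_k^{-2}a(r_k)^2 .$$
For large $k$, and with $X,S$ taken at the scale $r_k$,
\begin{equation}\label{YK}
y_{k+1}\le\frac13y_k+\frac{C\alpha_k}k+Ck^2,\qquad r_k^{-2}(X^2+S^2)\le\frac{Cy_k}k+Ck .
\end{equation}

\subsection{Growth of the Surrounding Gradient}

For a birth, $\alpha_k\le Ck$ by \eqref{BI}. For a collapse, \eqref{AF} and \eqref{YK} bound $\alpha_k$ only by an unspecified power of $k$. The next lemma removes the term $aX$ that is responsible for this loss.

\begin{Lem}\label{SIGN}
In the case of a collapse, there are vectors $A_k^*\in\mathbb C^2$ such that, at the scale $r=r_k$ and for large $k$,
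$$a\le r|A_k^*|+C(X+S),\qquad r^2|A^*_{k+1}|^2\le r^2|A_k^*|^2+Ca\sqrt W+\cR .$$
\end{Lem}
\begin{proof}
Since the vector $\n$ is now fixed, equation \eqref{HE} is the same at all scales. Let $V_r$ be the potential \eqref{DU} with the sources restricted to $Q_r'=B_{r/2}\times I_r$, and put $H_r=v-V_r$. Define
$$A^*(r)=\nabla H_r(0,0)+\frac1{8\pi\kappa r^4}\int_{Q_r'}Z,\qquad A_k^*=A^*(r_k).$$
This vector scales like a gradient. We rescale to $r=1$ and use the notation of the previous proof. By \eqref{EK}, $\ep^{1+\beta}\le\sqrt W$. So \eqref{GT} and the bound on the measure of the bad times give
\begin{equation}\label{MOM}
\int_{-1}^0|P|\,dt\le CS,\qquad\int_{Q_1'}|x|^{1/2}|Z|+\int_{Q_1'}|f|\le C\sqrt W .
\end{equation}
With the interior estimate for $H_1$, this yields $|A^*(1)-A|\le C(X+S)$. The first assertion follows.

The difference $H_\theta-H_1=V_1-V_\theta$ is the potential of the sources in $Q_1'\setminus Q_\theta'$. On this set the spatial derivatives of $G(-x,-t)$ are bounded, and $\nabla^2G(0,-t)=-(8\pi\kappa^2t^2)^{-1}\mathrm{Id}$. By \eqref{MOM},
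$$\nabla H_\theta(0,0)-\nabla H_1(0,0)=\frac1{8\pi\kappa}\int_{-1}^{-\theta^2}\frac{P(t)}{t^2}\,dt+O(\sqrt W).$$
Using \eqref{MOM} once more, we obtain
\begin{equation}\label{INC}
A^*(\theta)-A^*(1)=\frac1{8\pi\kappa}\int_{-1}^0\vartheta P\,dt+O(\sqrt W),\qquad\vartheta(t)=\min(t^{-2},\theta^{-4})-1 .
\end{equation}
The weight $\vartheta$ is bounded and nondecreasing, and $\vartheta(-1)=0$. The right side of \eqref{INC} is $O(S)$, and $\kappa^{-1}=\bar\kappa/2$. Hence
\begin{equation}\label{SQ}
|A^*(\theta)|^2-|A^*(1)|^2=\frac1{8\pi}\int_{-1}^0\vartheta\,\re(\bar\kappa\,\bar A\cdot P)\,dt+O\big(a\sqrt W+X^2+S^2\big).
\end{equation}

To find the sign of this integral, let $M(t)=\frac12\int\phi|m(t)-\n-\ell|^2$. By \eqref{EQ}, $m_t$ differs from $\tau+m\times\tau$ by at most $C\sqrt W$ in $L^2(Q_1)$. Also $\|m(t)-\n-\ell\|_2\le C\sqrt D+C\ep^2$. Proposition \ref{EL}(c) therefore gives
$$\int_{-1}^0\big|M'-\re(\bar\kappa\,\bar A\cdot P)\big|\,dt=\cR .$$
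Here the bad times contribute at most $C\ep^{2+\beta}$, because the integrand is always at most $C\ep(\ep+\|m_t(t)\|_2)$. Since $M\ge0$ and $\vartheta'\ge0$,
$$\int_{-1}^0\vartheta M'\,dt=\vartheta(0)M(0)-\int_{-1}^0\vartheta'M\,dt\le CM(0).$$
Interpolating $m(0)-\mathsf L_1$ between $L^1$ and $H^1$ shows that $M(0)=\cR$. Substitution in \eqref{SQ} proves the second assertion.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
We claim that $y_k\le Ck^2$. For a birth this follows from \eqref{YK} and $\alpha_k\le Ck$.

For a collapse, put $b_k=|A_k^*|^2$. Lemma \ref{SIGN} and \eqref{YK} give $\alpha_k\le2b_k+Cy_k/k+Ck$. We also have $C\sqrt{k\alpha_k}\le\alpha_k/(4k)+Ck^2$. Hence there is $C_3\ge1$ such that, for each $\delta\in(0,1)$ and all large $k$,
$$b_{k+1}\le\Big(1+\frac1{2k}\Big)b_k+2\delta y_k+C_\delta k^2,\qquad y_{k+1}\le\frac12y_k+\frac{C_3b_k}k+Ck^2 .$$
Take $\delta=1/(8C_3)$. Then $d_k=b_k+4\delta y_k$ satisfies $d_{k+1}\le(1+1/k)d_k+Ck^2$. Dividing by $k+1$ and summing, we get $d_k\le Ck^3$. The second inequality now gives $y_k\le Ck^2$.

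In both cases we conclude that
$$\int_{Q_r}|m_t|^2\le Cr^2|\log r|^2\quad\text{for all small }r.$$
Given a small time $t$, put $r=|t|^{1/2}$ and $\rho=C_*r^2|\log r|<r$. Integrate \eqref{EN} between $0$ and $t$ with $\varphi=\phi(\cdot/\rho)$:
$$\frac12\int_{B_\rho}|\nabla m(t)|^2\ge\mathfrak m_0-Cr^2|\log r|^2-\frac{Cr}\rho\Big(\int_{Q_r}|m_t|^2\Big)^{1/2}\ge\frac{\mathfrak m_0}2,$$
if $C_*$ is large and $|t|$ is small. Returning from the chart to $\Omega$ changes the radius and the energy by bounded factors only. This proves the theorem.
\end{proof}

\section{Regular Solution and Existence of Optimum}\label{S5}

\subsection{Regularity of Weak Solutions}

A weak solution is not known in advance to have finitely many singular times. We obtain this from the fact that small upward jumps of the energy are harmless, an idea that goes back to Freire \cite{F} and Rupflin \cite{Ru} for the heat flow.

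\begin{proof}[Proof of Theorem \ref{T1}]
We may assume that $q=p/(p-2)$, with $q=1$ if $p=\infty$.

\emph{Step 1: endpoints of strong intervals.} If the conclusion of Theorem \ref{T3} holds, then H\"older's inequality gives $\|\nabla m(t)\|_{L^p}^q\ge c/\rho(t)$. This function is not integrable near $t_0$. Therefore:
\begin{enumerate}[(A)]
\item if $(t_1,t_2)$ is strong, then $(t_1,t_2]$ is strong;
\item if in addition $m(t_1)$ satisfies \eqref{IC}, then $[t_1,t_2]$ is strong.
\end{enumerate}

\emph{Step 2: a finite partition.} The function
$$\mathcal F(t)=\frac12\|\nabla m(t)\|_2^2+\int_0^t\int_\Omega\Big(\frac12|m_t|^2-u\cdot m_t\Big)$$
is bounded on $[0,T]$. By \eqref{EN}, it is constant on each strong interval. For $b\in(0,T]$ let
$$\mathcal T_b=\Big\{t\in[0,b]:\ \mathcal F(t)>\sup_{[0,b]}\mathcal F-\ep_0/8\Big\}.$$
If $s\in\mathcal T_b$, then weak continuity gives, as $t\to s$ in $[0,b]$,
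$$\limsup\|\nabla m(t)-\nabla m(s)\|_2^2=2\limsup\big(\mathcal F(t)-\mathcal F(s)\big)<\ep_0/4 .$$
By Lemma \ref{AE}(ii) with a small radius, $s$ has a strong neighbourhood in $[0,b]$. So $\mathcal T_b$ is nonempty and relatively open, and its components are strong. By (A), $\mathcal F$ is constant on each component up to and including its right endpoint. That endpoint then belongs to $\mathcal T_b$, so it equals $b$.

Thus there is $b'\in[0,b)$ such that $(b',b]$ is strong, and either $b'=0$ or
$$\sup_{[0,b']}\mathcal F\le\sup_{[0,b]}\mathcal F-\ep_0/8 .$$
Start with $b=T$ and repeat. Since $\mathcal F$ is bounded, the process stops. It yields $0=s_0<\dots<s_n=T$ such that each $(s_{j-1},s_j]$ is strong.

\emph{Step 3: regularity.} By (B), $[0,s_1]$ is strong. By Proposition \ref{L4}, $m$ is regular on $[0,s_1]$, so $m(s_1)$ satisfies \eqref{IC}. By induction, $[0,T]$ is strong, and $m=\bar m$ is the unique regular solution.

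\emph{Step 4: the bound \eqref{UB}.} Suppose that $(m^k,u^k)$ satisfy the hypothesis of \eqref{UB} and that $\|m^k\|_{\mathcal M_T}\to\infty$. By \eqref{EN}, the $m^k$ are bounded in $L^\infty(0,T;H^1)\cap H^1(0,T;L^2)$. Along a subsequence, $u^k\rightharpoonup u$ in $L^2(0,T;H^1)$, $m^k(0)\rightharpoonup m_0$ in $H^2$, and $m^k\to m$ in $C([0,T];L^2)$. The limit is a weak solution, and $\nabla m\in L^q(0,T;L^p)$ by Fatou's lemma. So $m$ is regular, and $m([0,T])$ is compact in $H^1$.

Use \eqref{EN} with the square of a cutoff, together with \eqref{LOG}. For $s<t$ and small $r$,
$$\int_{\Omega\cap B_r(x)}|\nabla m^k(t)|^2\le\int_{\Omega\cap B_{2r}(x)}|\nabla m^k(s)|^2+\frac{C(t-s)}{r^2}+Cr^2|\log r|,$$
with $C$ independent of $k$ and $x$. Fix $r$ so that the last term and all the integrals $\int_{\Omega\cap B_{2r}(x)}|\nabla m(s)|^2$ are at most $\ep_0/8$. Then fix $h=T/n'$, with $n'$ an integer, so that $Ch/r^2\le\ep_0/8$.

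If $m^k(s)\to m(s)$ in $H^1$, then Lemma \ref{AE}(ii) bounds $m^k$ in $L^2(s,s+h;H^2)$ for large $k$. Hence $\nabla m^k$ is bounded in $L^4(\Omega\times(s,s+h))$. Apply this with $s=0$. The estimate of \cite{PS} recalled before Proposition \ref{L4} bounds $m^k(h)$ in $H^2$, so $m^k(h)\to m(h)$ in $H^1$. After $n'$ such steps, $\nabla m^k$ is bounded in $L^4(\Omega_T)$. The same estimate then bounds $m^k$ in $\mathcal M_T$, which is a contradiction.
\end{proof}

\subsection{Existence of Optimal Control}

\begin{proof}[Proof of Theorem \ref{T4}]
Finite cost implies $\nabla m\in L^3(\Omega_T)$, so Theorem \ref{T1} applies with $p=q=3$. By \eqref{UB}, a minimizing sequence is bounded in $\mathcal M_T\times L^2(0,T;H^1)$. A subsequence converges weakly in this space, and the states converge strongly in $C([0,T];H^1)$ by the Aubin-Lions-Simon lemma. The limit solves \eqref{LLG}, and its control lies in the weakly closed set $\mathcal U$. Since $\mathcal J$ is weakly lower semicontinuous, the limit is a minimizer.
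\end{proof}

\section{Sharpness of the Criterion}\label{S6}

We prescribe a magnetization with one bubble and read off the control from \eqref{EQ}. The ansatz follows the matched asymptotics of \cite{BHK,DPW}: a logarithmic correction joins the bubble to a fixed outer gradient. The point to be checked is that the resulting control lies in $L^2(0,T;H^1(\Omega))$.

\begin{proof}[Proof of Theorem \ref{T2}]
Assume that $0\in\Omega$, and let $\zeta\in C_c^\infty(\Omega\cap B_1)$ equal one near $0$. Put $s=T-t$ for (i) and $s=t$ for (ii). We define $m$ for $s\le s_0$, with $s_0$ small, and keep it constant in time for $s\ge s_0$. A dot denotes $\partial_t$, and a prime denotes differentiation in $\varrho=|z|^2\in[0,1]$.

\emph{Step 1: the ansatz.} Let $L=|\log s|$. Define $\lambda$ and $\varsigma$ by
$$\frac{d\lambda}{ds}=\frac1{L+2\log L},\qquad\lambda|_{s=0}=0,\qquad\varsigma=\lambda^2\exp\big(1+1/|\dot\lambda|\big).$$
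Then $\lambda\simeq s/L$, $\varsigma\simeq s$, $|\dot\lambda|/\lambda+|\dot\varsigma|/\varsigma\le C/s$ and $|\ddot\lambda|\le C/(sL^2)$. The function
$$g(y)=\Big(1+\frac1y\Big)^2\Big(\log(1+y)-\frac y{1+y}\Big)$$
is smooth on $[0,\infty)$ and solves $y\,g_y+2g/(1+y)=1$. As $y\to\infty$, we have $g=\log y-1+O(y^{-1}\log y)$, and this expansion may be differentiated. Put $b=\dot\lambda/(4\kappa)$ and define $F(\varrho,t)$ by
$$F(0,t)=\lambda,\qquad F'=b\big(g(\varrho/\lambda^2)-\log(1+\varrho/\varsigma)\big).$$
Finally, set
$$m=\Psi(z,\zeta F),\qquad\Psi(z,F)=\frac{(2F\bar z,\ |z|^2-|F|^2)}{|z|^2+|F|^2},\qquad u=\tfrac12(m_t-m\times m_t)-\tau .$$
For $s>0$, the map $m$ is smooth in $x$, equals $\n$ near $\partial\Omega$, and solves the equation in \eqref{LLG}.

Let $d^2=\varrho+\lambda^2$. From the definitions,
\begin{equation}\label{FB}
|F'|+d^2|F''|+d^4|F'''|\le C,\qquad|F-\lambda|\le C\varrho,\qquad\varrho+|F|^2\simeq d^2 .
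\end{equation}
Moreover,
\begin{equation}\label{FT}
|\partial_tF'|\le\frac C{L(s+\varrho)},\qquad|\dot F-\dot\lambda|\le\frac CL\log\Big(1+\frac\varrho s\Big).
\end{equation}
For $\varrho\le s$, the first bound follows by direct differentiation. For $\varrho\ge s$, put $y=\varrho/\lambda^2$. The choice of $\varsigma$ gives
$$F'=\frac{\operatorname{sign}\dot\lambda}{4\kappa}+b\big(g(y)-\log y+1-\log(1+\varsigma/\varrho)\big).$$
The first term is constant. The bracket is $O(s/\varrho)$ and its time derivative is $O(1/\varrho)$, which proves the first bound. The second bound follows by integration.

\emph{Step 2: the control.} On the support of $\zeta$ and away from the origin, $u$ and $\nabla u$ are bounded by \eqref{FB} and \eqref{FT}. Near the origin, $m$ has the stereographic coordinate $w=F/z$. In this coordinate $m\times$ is multiplication by $i$, and the tension is $4\partial\db w-8\bar w\,\partial w\,\db w/(1+|w|^2)$. It follows that $u=4\,d_F\Psi(z,F)[H]$, where
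$$H=\frac{\dot F}{4\kappa}-\varrho F''-\frac{2(|F|^2-\varrho\bar FF')F'}{\varrho+|F|^2}.$$
By the equation for $g$, we have $H=H_1+H_2+H_3$ with
\begin{gather*}
H_1=\frac{\dot F-\dot\lambda}{4\kappa},\qquad H_2=b\Big(\frac\varrho{\varrho+\varsigma}+\frac{2\lambda^2}{d^2}\log\Big(1+\frac\varrho\varsigma\Big)\Big),\\
H_3=\frac{2\varrho F'}{\varrho+|F|^2}\Big(\frac{\lambda^2-|F|^2}{d^2}+\bar FF'\Big).
\end{gather*}
From \eqref{FB} and \eqref{FT},
$$|H_j|+d^2|H_j'|\le\frac CL\log\Big(1+\frac{d^2}s\Big)\quad(j=1,2),\qquad|H_3|+d^2|H_3'|\le C(\lambda+\varrho).$$
The map $\Psi$ is smooth and homogeneous of degree zero on $\mathbb C^2\setminus\{0\}$. Hence $|u|+|\nabla u|\le Cd^{-2}(|H|+d^2|H'|)$ near the origin, and
$$\|u(t)\|_{H^1(\Omega)}^2\le C+C\int_0^1\frac{(\lambda+\varrho)^2+L^{-2}\log^2(1+d^2/s)}{d^4}\,d\varrho\le C+\frac C{sL^2}.$$
This is integrable in $s$, so $u\in L^2(0,T;H^1(\Omega))$.

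\emph{Step 3: conclusion.} By \eqref{FB} and \eqref{FT}, $|\nabla m|\le C(1+\lambda/d^2)$ and $|m_t|\le C/d$. So the energy is bounded, $\|m_t(t)\|_2^2\le CL$, and $m$ is a weak solution. For $p\le2$, the norm $\|\nabla m(t)\|_p$ is bounded. For $p>2$,
$$\|\nabla m(t)\|_p\le C\lambda^{2/p-1}\le C(L/s)^{1-2/p},$$
and this lies in $L^q(0,s_0)$ when $2/p+1/q>1$.

At $s=0$, the state is the smooth map $\Psi\big(1,\pm\zeta\bar z/(4\kappa)\big)$, whose value at the origin is $\n$. For every $s>0$ we have $m(0,t)=-\n$. So $m$ is not continuous in $H^2(\Omega)$ at $s=0$. This proves (i) and (ii).
\end{proof}

\begin{Rem}
Adding a constant multiple of $m$ to $u$ does not change \eqref{LLG}. With a large multiple, both examples also satisfy the energy inequality in the definition of weak solution in \cite{PS}. The range \eqref{PQ} is therefore sharp for that class as well.
\end{Rem}

\end{document}
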